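\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\K}{\mathcal K}
\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Approximation Ratio of Stochastic Mirror Ascent\\ for Submodular Maximization Is $1/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much of the value gained by a stochastic gradient method on a monotone DR-submodular function can later be lost. For mirror ascent with the usual step sizes of order $1/\sqrt t$, all of it can. We construct a fixed smooth function on the simplex on which unbiased noise of bounded variance keeps the value at every step $t\le T$ below $(1-\sqrt{t/T}+\epsilon)\OPT$. We also prove a matching guarantee for every mirror map. Consequently, a uniformly random iterate has approximation ratio exactly $1/3$, and the last iterate has ratio $0$. This disproves the ratio $1/2$ stated for this algorithm by Hassani, Soltanolkotabi and Karbasi. In Euclidean geometry the last iterate keeps the ratio $1/2$, but its worst-case additive error is $\Theta(T^{-1/4})$ for the same step sizes and $\Theta(T^{-1/3})$ for the best ones. Finally, we give a modified mirror method whose $t$-th iterate has expected value at least $\OPT/2-O(1/\sqrt t)$ for every $t$.
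\end{abstract}

\section{Introduction}
Monotone DR-submodular functions model diminishing returns in continuous domains. They include the multilinear extensions of monotone submodular set functions. We consider the problem
\[
\OPT=\max_{x\in\K}F(x),
\]
where $\K$ is convex and $F$ is such a function, accessed through unbiased estimates of its gradient.

Hassani, Soltanolkotabi and Karbasi \cite{HSK} showed that every stationary point has value at least $\OPT/2$. They stated the same guarantee, up to an error $O(1/\sqrt T)$, for stochastic gradient ascent and for stochastic mirror ascent. Both of their algorithms return one of the $T$ iterates uniformly at random. They observe that gradient ascent with exact gradients can simply return its last iterate. For concave functions the last iterate remains nearly as good as a random one when there is noise. This suggests the following question.
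\begin{quote}
Once a stochastic gradient method has reached a good value of a submodular function, how much of that value can it lose?
\end{quote}
We answer it for smooth functions and noise of bounded variance, the setting of \cite{HSK}.
\begin{itemize}
\item Mirror ascent with the step sizes of \cite{HSK} can lose everything. With the entropy map on the simplex, its value can stay below $(1-\sqrt{t/T}+\epsilon)\OPT$ for all $t\le T$.
\item This curve is the worst case. If the output index $\tau$ has nondecreasing probabilities of size $O(1/T)$, then every mirror map gives $\E F(x_\tau)\ge(1-\E\sqrt{\tau/T})\OPT-O(\log T/\sqrt T)$. For uniform $\tau$, the ratio is therefore exactly $1/3$.
\item The last iterate of Euclidean gradient ascent keeps the ratio $1/2$. Its error is $\Theta(T^{-1/4})$ for the step sizes of \cite{HSK}, and $\Theta(T^{-1/3})$ for the best schedule.
\item Averaging the mirror points uniformly, while giving the $t$-th gradient weight $t$, yields $\OPT/2-O(1/\sqrt t)$ at every step and in every geometry.
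\end{itemize}

These results have two implications. First, the mirror ascent theorem \cite[Theorem 4.7]{HSK} is false as stated. Its proof bounds the Bregman divergence between the optimum and every iterate by the range of the mirror map, and this bound fails for the entropy. The guarantees in \cite{HSK} for stationary points and for a random iterate of the Euclidean method are unaffected. Second, the familiar practice of favoring late iterates is harmful in the worst case. Discarding the first half of a mirror ascent run lowers the ratio from $1/3$ to $(\sqrt2-1)/3\approx0.138$.

\section{Continuous submodular maximization with noisy gradients}
Let $\X=\prod_{i=1}^n[0,u_i]$, and let $\K\subseteq\X$ be compact and convex. A continuously differentiable function $F:\X\to\R_+$ is \emph{monotone} if $\nabla F\ge0$. It is \emph{DR-submodular} if $x\le y$ implies $\nabla F(x)\ge\nabla F(y)$, where vectors are compared coordinatewise. For twice differentiable $F$, this says that all second partial derivatives are nonpositive. We call $F$ \emph{$L$-smooth} for a norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$, if $\|\nabla F(x)-\nabla F(y)\|_*\le L\|x-y\|$. Throughout, $F$ has these three properties and $x^*$ maximizes $F$ on $\K$.

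At step $t$ an oracle returns a vector $g_t$ with
\begin{equation}\label{oracle}
\E_t\,g_t=\nabla F(x_t),\qquad \E_t\|g_t-\nabla F(x_t)\|_*^2\le\sigma^2 .
\end{equation}
Here $\E_t$ conditions on everything that precedes the draw of $g_t$. As in the theorems of \cite{HSK}, nothing else is assumed about the noise. In particular, its law may depend on $t$ and $x_t$.

Let $\Phi$ be a mirror map in the usual sense \cite{Bubeck}, continuous and $1$-strongly convex on $\K$ for $\|\cdot\|$. We write
\[
D(x,y)=\Phi(x)-\Phi(y)-\ip{\nabla\Phi(y)}{x-y},\qquad R^2=\max_\K\Phi-\min_\K\Phi .
\]
The main example is the entropy map $\Phi(x)=\sum_i x_i\log x_i$ on the probability simplex $\Delta_n$, with the $\ell_1$ norm and $R^2=\log n$. The parameters $L,\sigma,R$ are positive.

\section{Background and related work}
The factor $1/2$ for gradient methods comes from \cite{HSK}. Stochastic continuous greedy \cite{MHK} and boosted gradient ascent \cite{ZDCHY} reach $1-1/e$, but they query points between the origin and $\K$. If all queries must lie in a general convex set $\K$, as they do here, Pedramfar and Aggarwal \cite{PA} show that improving on $1/2$ by a constant takes exponentially many queries. We know of no earlier determination of the ratio of stochastic mirror ascent, or of the last-iterate rate of stochastic gradient ascent, for this class of functions.

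In convex optimization, the last iterate loses a logarithmic factor under standard step sizes \cite{SZ,HLPR}. A suitable schedule removes this factor \cite{JNN,ZG,CR}. Liu and Zhou \cite{LZ} prove last-iterate bounds for smooth convex objectives and general mirror maps. Thus the loss of approximation ratio that we find cannot occur when $F$ is concave. For hidden convex objectives, Fatkhullin, He and Hu \cite{FHH} obtain rates $\widetilde O(T^{-1/3})$ for the Moreau envelope under projected SGD, and for the function value under a momentum variant.

The closest earlier negative result is due to Orabona and P\'al \cite{OP}; see also \cite{FHPF}. They show that online mirror descent with decreasing steps can have linear regret when the Bregman divergence is unbounded. Their losses change adversarially over time. Our objective is fixed and our gradients are unbiased, so a different mechanism is needed.

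Our proofs borrow several ideas. Using a past iterate as a comparison point follows Shamir and Zhang \cite{SZ}. The Euclidean upper bound combines the Moreau envelope analysis of Davis and Drusvyatskiy \cite{DD} with moving comparison points in the spirit of \cite{ZG,LZ}. The Euclidean lower bound uses fresh coordinates at each step, as in \cite{HLPR}. Making a function locally affine, and restoring DR-submodularity with a concave function of the coordinate sum, also appears in \cite[Lemmas 5.7 and 5.9]{PA}. Our modified method adapts double averaging \cite{NS}, anytime online-to-batch conversion \cite{Cutkosky}, and optimistic updates \cite{RS}.

\section{Algorithms and main results}
For step sizes $\mu_1,\dots,\mu_T>0$, we write $M_s=\sum_{t=s}^T\mu_t$ and $M_{T+1}=0$.

\subsection{Stochastic mirror method}
The mirror method of \cite{HSK} starts from $x_1=\arg\min_\K\Phi$ and iterates
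\begin{equation}\label{mirror}
x_{t+1}=\arg\max_{x\in\K}\big\{\mu_t\ip{g_t}{x}-D(x,x_t)\big\},
\qquad \mu_t=\frac1{L+\frac\sigma R\sqrt t}.
\end{equation}
It returns $x_\tau$, where $\tau\in\{1,\dots,T\}$ is drawn independently of the run. We put $\pi_t=\Pr(\tau=t)$. The choice in \cite{HSK} is $\pi_t=1/T$.

\begin{theorem}[Guarantee for mirror ascent]\label{thm:pos}
If $\pi_1\le\dots\le\pi_T$, then for every mirror map the iteration \eqref{mirror} satisfies
\[
\E F(x_\tau)\ge\Big(1-\E\sqrt{\tau/T}\Big)\OPT-2\pi_T(1+\log T)\big(LR^2+\OPT+\sigma R\sqrt T\big).
\]
In particular, for uniform $\tau$,
\[
\E F(x_\tau)\ge\frac{\OPT}3-3(1+\log T)\left(\frac{LR^2+\OPT}{T}+\frac{\sigma R}{\sqrt T}\right).
\]
\end{theorem}

A single function matches this guarantee for all output rules at once.

\begin{theorem}[Mirror ascent can lose all its value]\label{thm:neg}
For every $\epsilon\in(0,1)$ and $\sigma>0$ there are $n$, $L$, and an infinitely differentiable monotone DR-submodular function $F:[0,1]^n\to\R_+$, $L$-smooth in $\ell_1$, with the following property. For every sufficiently large $T$ there is an oracle satisfying \eqref{oracle} under which the iteration \eqref{mirror}, with the entropy map on $\Delta_n$, satisfies
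\[
\Pr\Big(F(x_t)\le\big(1-\sqrt{t/T}+\epsilon\big)\OPT\ \text{ for all }t\le T\Big)\ge1-\epsilon .
\]
\end{theorem}

The quantities $n,L,R,\sigma$ and $\OPT>0$ do not depend on $T$, so no vanishing error term can absorb this loss. Define the \emph{ratio} of an output rule as the largest $\alpha$ such that, on every fixed problem,
\[
\liminf_{T\to\infty}\ \inf_{\text{oracles}}\E F(x_\tau)\ge\alpha\,\OPT .
\]

\begin{corollary}\label{cor:table}
The ratios of the following output rules for \eqref{mirror} are exactly as listed.
\begin{center}
\begin{tabular}{l|c}
Output rule & Ratio\\\hline
$\pi_t$ proportional to $\mu_t$ & $1/2$\\
Uniform, as in \cite{HSK} & $1/3$\\
$\pi_t$ proportional to $t^a$, for fixed $a\ge0$ & $1/(2a+3)$\\
Uniform on the second half & $(\sqrt2-1)/3$\\
Last iterate & $0$
\end{tabular}
\end{center}
\end{corollary}

\begin{remark}
The curve has a simple informal explanation. Measure time by the fraction $r\approx\sqrt{t/T}$ of the total step size already used, and let $a(r)\OPT$ be the value at time $r$. The whole run earns at least half of $\OPT$ on average. The rest of the run earns at least half of the current value. In formulas,
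\[
\int_0^1a\ge\frac12,\qquad \int_r^1a\ge\frac{(1-r)\,a(r)}2\quad\text{for all }r.
\]
The profile $a(r)=1-r$ makes all of these inequalities tight.
\end{remark}

\subsection{Stochastic gradient method}\label{sec:euclid}
In this subsection the norm is Euclidean, and $R$ is any number with $\frac12\|x-y\|_2^2\le R^2$ for all $x,y\in\K$. From an arbitrary $x_1\in\K$ we run
\begin{equation}\label{sga}
x_{t+1}=\mathcal P_\K(x_t+\mu_tg_t),
\end{equation}
where $\mathcal P_\K$ is the Euclidean projection and the positive step sizes are fixed in advance. Define
\[
Q_s=\sum_{t=s}^T\min\{\mu_t,1/L\}^2,\qquad
\mathcal E=\min_{1\le s\le T}\left(\frac{R^2}{M_s}+L\sigma^2Q_s\right).
\]

\begin{theorem}[Last iterate of gradient ascent]\label{thm:sga}
Fix $L,R,\sigma$ and the step sizes.
\begin{itemize}
\item[(i)] If $1\le s\le T$ and $\mu_t\le1/(2L)$ for all $t\ge s$, then
\[
\E F(x_{T+1})\ge\frac\OPT2-\frac{R^2}{2M_s}-L\sigma^2Q_s-\frac{3\sigma^2}2\sum_{t=s}^T\frac{\mu_t^2}{M_t}.
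\]
\item[(ii)] There are $F$, $\K$, $x_1$ and an unbiased oracle, with $\|g_t-\nabla F(x_t)\|_2\le\sigma$ always, such that
\[
\E F(x_{T+1})\le\frac\OPT2-\frac{\min\{\mathcal E,LR^2\}}{20000}.
\]
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:rates}
Fix $L,R,\sigma$ and let $T\to\infty$. The worst-case value of $\OPT/2-\E F(x_{T+1})$ is
\[
\Theta\big((L\sigma R^3)^{1/2}\,T^{-1/4}\big)
\]
for the step sizes in \eqref{mirror}. Its infimum over all schedules is
\[
\Theta\big((L\sigma^2R^4)^{1/3}\,T^{-1/3}\big).
\]
\end{corollary}

Thus no schedule gives the last iterate the $T^{-1/2}$ rate of a random iterate. Unlike the function in Theorem~\ref{thm:neg}, the worst-case instance here depends on $T$. Its dimension is $O(T)$.

\subsection{A mirror method whose iterates are all good}
Both losses can be avoided with one gradient per step, with all queries in $\K$, and without knowing $T$. We return to a general norm and mirror map.

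\begin{algorithm}[h]
\caption{Averaged mirror ascent}\label{alg}
\begin{algorithmic}
\STATE \textbf{Parameters:} $\beta_t=5L\sqrt t+\sigma t^{3/2}/R$
\STATE \textbf{Initialize:} choose $x_0\in\K$ and query $g_0$ at $x_0$
\FOR{$t=1,2,\dots$}
\STATE $w_t=\arg\max_{w\in\K}\big\{\ip{\sum_{s<t}s\,g_s+t\,g_{t-1}}{w}-\beta_t\Phi(w)\big\}$
\STATE $x_t=(1-\frac1t)x_{t-1}+\frac1t w_t$
\STATE query $g_t$ at $x_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Averaged mirror ascent]\label{thm:fix}
For every $T\ge1$, Algorithm~\ref{alg} satisfies
\[
\E F(x_T)\ge\frac\OPT2-\frac{10LR^2}{T^{3/2}}-\frac{4\sigma R}{\sqrt T}.
\]
\end{theorem}

This recovers the guarantee intended in \cite{HSK}, for the last iterate and with a smoothness term of order $T^{-3/2}$ in place of $T^{-1}$. The convex analyses in \cite{NS,Cutkosky} use the same weights for points and gradients. Here the points have weight $1$ and the gradients have weight $t$, which makes the submodular inequality telescope.

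\section{Conclusion}
A guarantee of $\OPT/2$ on a weighted average of the iterates allows good early values to pay for poor late ones. Stochastic mirror ascent can use this freedom in full, and its ratio is $1/3$ for a uniform iterate and $0$ for the last. Euclidean gradient ascent loses only in its rate. Algorithm~\ref{alg} avoids both losses.

Our negative results use the oracle model \eqref{oracle}, with noise that depends on $t$ and $T$. The noise in Theorem~\ref{thm:neg} has bounded variance but takes rare values of order $\sqrt T$. We have not determined the ratio under uniformly bounded noise, or when $g_t$ is the gradient of an independently sampled monotone DR-submodular function.

\section{Proofs}
We prove the guarantees here. The examples for Theorem~\ref{thm:neg} and Theorem~\ref{thm:sga}(ii) are in Appendices~\ref{app:mirror} and~\ref{app:sga}. Throughout, $a_t=\E F(x_t)\in[0,\OPT]$.

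\subsection{Preliminary lemmas}
Both lemmas are essentially contained in \cite{HSK}. We include their short proofs.

\begin{lemma}\label{lem:dr}
For $x,y\in\X$ and $c\in[0,1]$:
\begin{itemize}
\item[(a)] $F(cx)\ge cF(x)$, and $F(x)-F(y)\ge\ip{\nabla F(x)}{x-y}$ if $y\le x$;
\item[(b)] $\ip{\nabla F(x)}{y}\ge F(y)-F(x)$;
\item[(c)] $\ip{\nabla F(x)}{y-x}\ge F(y)-2F(x)$.
\end{itemize}
\end{lemma}
\begin{proof}
The function $F$ is concave along nonnegative directions and $F(0)\ge0$, which gives (a). Let $x\vee y$ be the coordinatewise maximum. Monotonicity and the same concavity give
\[
F(y)-F(x)\le F(x\vee y)-F(x)\le\ip{\nabla F(x)}{x\vee y-x}\le\ip{\nabla F(x)}{y}.
\]
This is (b). Part (a) with $y=0$ gives $\ip{\nabla F(x)}{x}\le F(x)$, and (c) follows.
\end{proof}

\begin{lemma}\label{lem:step}
Consider a mirror step with $1/\mu_t=L+1/\eta_t$, where $\eta_t>0$. If $z\in\K$ is determined before $g_t$ is drawn, then
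\begin{equation}\label{step}
\E_tF(x_{t+1})\ge F(x_t)+\ip{\nabla F(x_t)}{z-x_t}+\frac{\E_tD(z,x_{t+1})-D(z,x_t)}{\mu_t}-\frac{\eta_t\sigma^2}2 .
\end{equation}
If all steps $t\ge s$ have this form and $z$ is determined before $g_s$ is drawn, then
\begin{equation}\label{window}
\sum_{t=s}^T\mu_t(a_t+a_{t+1})\ge M_s\,\E F(z)-\E D(z,x_s)-\frac{\sigma^2}2\sum_{t=s}^T\mu_t\eta_t .
\end{equation}
\end{lemma}
\begin{proof}
Put $d=x_{t+1}-x_t$ and $\xi=g_t-\nabla F(x_t)$. Smoothness and Young's inequality give
\[
F(x_{t+1})-F(x_t)\ge\ip{g_t}{d}-\frac{\|d\|^2}{2\mu_t}-\frac{\eta_t}2\|\xi\|_*^2 .
\]
The optimality condition for $x_{t+1}$ gives
\[
\mu_t\ip{g_t}{x_{t+1}-z}\ge D(x_{t+1},x_t)+D(z,x_{t+1})-D(z,x_t).
\]
Combine these, use $D(x_{t+1},x_t)\ge\|d\|^2/2$, and apply $\E_t$ to obtain \eqref{step}. For \eqref{window}, insert Lemma~\ref{lem:dr}(c), multiply by $\mu_t$, take expectations, and sum.
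\end{proof}

\subsection{Guarantee for the mirror method (Proofs of Theorem~\ref{thm:pos} and Corollary~\ref{cor:table})}
Here $\eta_t=R/(\sigma\sqrt t)$ is decreasing and $\sigma^2\mu_t\eta_t\le R^2/t$. Put
\[
J=1+\log T,\qquad b_t=\frac{a_t+a_{t+1}}2,\qquad A_s=\sum_{t=s}^T\mu_tb_t .
\]
We first bound every tail sum $A_s$ from below.

\paragraph{Comparison with the optimum.}
Since $x_1$ minimizes $\Phi$ on $\K$, we have $D(x^*,x_1)\le R^2$. Hence \eqref{window} gives
\begin{equation}\label{A1}
2A_1\ge M_1\OPT-R^2-R^2J/2 .
\end{equation}

\paragraph{Comparison with past iterates.}
Apply \eqref{window} from time $s$ with $z=x_s$, and from time $s+1$ with $z=x_{s+1}$. The initial divergences vanish, so
\[
2A_s\ge a_sM_s-\tfrac12\sigma^2\eta_sM_s,\qquad
2A_{s+1}\ge a_{s+1}M_{s+1}-\tfrac12\sigma^2\eta_sM_s .
\]
The second inequality is trivial when $s=T$. Add $2\mu_sb_s\ge\mu_sa_{s+1}$ to it, and average the result with the first. This gives $b_s\le2A_s/M_s+\sigma^2\eta_s/2$. Since $A_{s+1}=A_s-\mu_sb_s$ and $A_{s+1}\ge0$, we obtain
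\[
A_{s+1}\ge\theta_sA_s-\frac{R^2}{2s},\qquad\text{where }\theta_s=\max\{0,1-2\mu_s/M_s\}.
\]
We also have $M_{s+1}^2=(M_s-\mu_s)^2\le\theta_sM_s^2+\mu_s^2$. The deficit $d_s=\frac{\OPT}{2M_1}M_s^2-A_s$ therefore satisfies
\[
d_{s+1}\le\theta_sd_s+\frac{\OPT}{2M_1}\mu_s^2+\frac{R^2}{2s}.
\]
The sequence $\mu_s\sqrt s$ is increasing, so $\sum_s\mu_s^2\le T\mu_T^2J\le M_1\mu_TJ$. Using $0\le\theta_s\le1$ and \eqref{A1}, we conclude that for every $s\le T$,
\begin{equation}\label{tail}
A_s\ge\frac{\OPT}{2M_1}M_s^2-\Gamma,\qquad \Gamma=\Big(\frac54R^2+\frac12\mu_T\OPT\Big)J .
\end{equation}

\paragraph{Passing to the output distribution.}
Let $c_1=\pi_1/\mu_1$ and $c_s=\pi_s/\mu_s-\pi_{s-1}/\mu_{s-1}$ for $s\ge2$. These numbers are nonnegative and sum to $\pi_T/\mu_T$. Summation by parts gives
\[
\sum_sc_sA_s=\sum_t\pi_tb_t,\qquad \sum_sc_sM_s^2=\sum_t\pi_t(M_t+M_{t+1}).
\]
Since $\pi_t$ is nondecreasing, $\sum_t\pi_t(a_{t+1}-a_t)\le\pi_T\OPT$. Thus \eqref{tail} yields
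\begin{equation}\label{almost}
\E F(x_\tau)\ge\OPT\sum_t\pi_t\frac{M_{t+1}}{M_1}-\pi_T\Big(\frac\Gamma{\mu_T}+\frac\OPT2\Big).
\end{equation}
The last bracket is at most $2J(LR^2+\OPT+\sigma R\sqrt T)$.

It remains to show $M_{t+1}/M_1\ge1-\sqrt{t/T}$. It suffices that $S_t/\sqrt t$ be nondecreasing, where $S_t=\sum_{s\le t}\mu_s$. We have
\[
S_t\le\mu_{t+1}\sqrt{t+1}\sum_{s\le t}s^{-1/2}\le\mu_{t+1}\sqrt{t+1}\,(2\sqrt t-1)\le\mu_{t+1}\sqrt t\,(\sqrt{t+1}+\sqrt t),
\]
where the last step uses $\sqrt{t+1}(\sqrt t-1)\le t$. This rearranges to $S_{t+1}/\sqrt{t+1}\ge S_t/\sqrt t$, which proves the first claim of the theorem. The second follows because $\E\sqrt{\tau/T}\le2/3+1/T$ for uniform $\tau$. \qed

\medskip
For Corollary~\ref{cor:table}, each listed number is the limit of $1-\E\sqrt{\tau/T}$. Theorem~\ref{thm:neg} shows that the ratio is at most this limit. Theorem~\ref{thm:pos} gives the reverse inequality for the three middle rules, since they have $\pi_T=O(1/T)$. For the last rule it is trivial. For the first rule, $\sum_t\mu_t(a_{t+1}-a_t)\le\mu_1\OPT$, and so \eqref{A1} gives
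\[
\E F(x_\tau)\ge\frac\OPT2-\frac{\mu_1\OPT+R^2+R^2J/2}{2M_1}\longrightarrow\frac\OPT2 .
\]

\subsection{Guarantee for the gradient method (Proofs of Theorem~\ref{thm:sga}(i) and Corollary~\ref{cor:rates})}
We use Lemma~\ref{lem:step} with $D(x,y)=\frac12\|x-y\|_2^2$. For $t\ge s$ we have $\eta_t\le2\mu_t$. Taking $z=x^*$ in \eqref{window} shows that some $u\in\{s,\dots,T+1\}$ satisfies
\begin{equation}\label{goodu}
a_u\ge\frac\OPT2-\frac{R^2+\sigma^2Q_s}{2M_s}.
\end{equation}

We now bound the loss after time $u$. For $\lambda>0$ let
\[
F_\lambda(x)=\max_{z\in\K}\Big\{F(z)-\frac{\|z-x\|_2^2}{2\lambda}\Big\},
\]
and let $F_0=F$. Then $F_\lambda\ge F$ on $\K$. Set $\lambda_{T+1}=0$ and $\lambda_t=(\lambda_{t+1}+\mu_t)/(1+L\mu_t)$. Then
\[
1-L\lambda_t=\prod_{j=t}^T\frac1{1+L\mu_j}\le\frac1{1+LM_t},
\qquad\text{so}\qquad \frac1{\lambda_t}\le L+\frac1{M_t}.
\]
By smoothness, $F(x_t)+\ip{\nabla F(x_t)}{z-x_t}\ge F(z)-\frac L2\|z-x_t\|_2^2$. Hence \eqref{step} implies
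\[
\mu_t\E_tF_{\lambda_{t+1}}(x_{t+1})\ge\mu_tF(z)+\tfrac12\E_t\|z-x_{t+1}\|_2^2-\tfrac12(1+L\mu_t)\|z-x_t\|_2^2-\mu_t^2\sigma^2 .
\]
The definition of the envelope gives, also when $\lambda_{t+1}=0$,
\[
\lambda_{t+1}\E_tF_{\lambda_{t+1}}(x_{t+1})\ge\lambda_{t+1}F(z)-\tfrac12\E_t\|z-x_{t+1}\|_2^2 .
\]
Add these inequalities, divide by $\lambda_{t+1}+\mu_t\ge\lambda_t$, and choose $z$ to attain $F_{\lambda_t}(x_t)$. We get
\[
\E_tF_{\lambda_{t+1}}(x_{t+1})\ge F_{\lambda_t}(x_t)-\sigma^2\mu_t^2(L+1/M_t).
\]
Summing from $u$ to $T$ gives $a_{T+1}\ge a_u-\sigma^2\sum_{t\ge s}\mu_t^2(L+1/M_t)$. Combine this with \eqref{goodu} and $Q_s/M_s\le\sum_{t\ge s}\mu_t^2/M_t$ to obtain part (i). \qed

\medskip
For Corollary~\ref{cor:rates}, first take the steps in \eqref{mirror}. Then $Q_s\ge\mu_TM_s$, so $\mathcal E\ge2\sigma R\sqrt{L\mu_T}$, and part (ii) gives the lower bound. For the upper bound, let $s$ be the largest index with $M_s\ge R/(\sigma\sqrt{L\mu_T})$. For large $T$ we have $s\ge T/2$, and $\mu_t\le2\mu_T\le1/(2L)$ for $t\ge s$. Part (i) then bounds the error by $O(\sigma R\sqrt{L\mu_T}+\sigma^2\mu_T\log T)$. The first claim follows from $\mu_T\sim R/(\sigma\sqrt T)$.

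Now take any schedule and any $s$. If $\mu_t>1/L$ for some $t\ge s$, then $L\sigma^2Q_s\ge\sigma^2/L$. Otherwise $Q_s\ge M_s^2/T$. Hence
\[
\mathcal E\ge\min\big\{\sigma^2/L,\ (L\sigma^2R^4/T)^{1/3}\big\}.
\]
Part (ii) gives the lower bound. Part (i), with $s=1$ and the constant step $(R^2/(L\sigma^2T^2))^{1/3}$, matches it. \qed

\subsection{Guarantee for the averaged method (Proof of Theorem~\ref{thm:fix})}
Since $w_t\ge0$, parts (a) and (b) of Lemma~\ref{lem:dr} give
\begin{align*}
tF(x_t)-(t-1)F(x_{t-1})&\ge t\big[F(x_t)-F\big((1-\tfrac1t)x_{t-1}\big)\big]\ge\ip{\nabla F(x_t)}{w_t}\\
&\ge\OPT-F(x_t)-\ip{\nabla F(x_t)}{x^*-w_t}.
\end{align*}
Move $F(x_t)$ to the left and multiply by $t$. The left side becomes $t(t+1)F(x_t)-(t-1)tF(x_{t-1})$, which telescopes. As $w_t$ is determined before $g_t$ is drawn,
\begin{equation}\label{tele}
T(T+1)\Big(\frac\OPT2-\E F(x_T)\Big)\le\E\sum_{t=1}^Tt\ip{g_t}{x^*-w_t}.
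\end{equation}

The rest is a standard optimistic regret bound. Normalize $\min_\K\Phi=0$, and set $\beta_0=0$,
\[
G_t=\sum_{s\le t}s\,g_s,\qquad V_t(\theta)=\max_{w\in\K}\{\ip\theta w-\beta_t\Phi(w)\}.
\]
For $t\ge1$, the function $V_t$ is $(1/\beta_t)$-smooth in the dual norm, and its gradient at $G_{t-1}+tg_{t-1}$ is $w_t$. Since $\beta_t$ increases, its value there is at most $V_{t-1}(G_{t-1})+t\ip{g_{t-1}}{w_t}$. Therefore
\[
V_t(G_t)\le V_{t-1}(G_{t-1})+t\ip{g_t}{w_t}+\frac{t^2\|g_t-g_{t-1}\|_*^2}{2\beta_t}.
\]
Also $V_0(G_0)=0$ and $V_T(G_T)\ge\ip{G_T}{x^*}-\beta_TR^2$.

Strong convexity bounds the squared diameter of $\K$ by $8R^2$. Thus $\|x_t-x_{t-1}\|^2\le8R^2/t^2$, and $\E\|g_t-g_{t-1}\|_*^2\le6\sigma^2+24L^2R^2/t^2$. The right side of \eqref{tele} is consequently at most
\[
\beta_TR^2+\sum_{t=1}^T\frac{3\sigma^2t^2+12L^2R^2}{\beta_t}\le4\sigma RT^{3/2}+10LR^2\sqrt T .
\]
Dividing by $T(T+1)$ completes the proof. \qed

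\begin{thebibliography}{99}\small
\bibitem{HSK} H. Hassani, M. Soltanolkotabi and A. Karbasi. Gradient methods for submodular maximization. arXiv:1708.03949, 2017. Theorem numbers refer to the arXiv version.
\bibitem{Bubeck} S. Bubeck. Convex optimization: algorithms and complexity. \emph{Found. Trends Mach. Learn.}, 2015.
\bibitem{MHK} A. Mokhtari, H. Hassani and A. Karbasi. Stochastic conditional gradient methods: from convex minimization to submodular maximization. \emph{JMLR}, 2020.
\bibitem{ZDCHY} Q. Zhang, Z. Deng, Z. Chen, H. Hu and Y. Yang. Stochastic continuous submodular maximization: boosting via non-oblivious function. \emph{ICML}, 2022.
\bibitem{PA} M. Pedramfar and V. Aggarwal. The origin matters: optimal approximation for monotone submodular maximization with feasible queries. arXiv:2612.41940.
\bibitem{SZ} O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. \emph{ICML}, 2013.
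\bibitem{HLPR} N. Harvey, C. Liaw, Y. Plan and S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. \emph{COLT}, 2019.
\bibitem{JNN} P. Jain, D. Nagaraj and P. Netrapalli. Making the last iterate of SGD information theoretically optimal. \emph{COLT}, 2019.
\bibitem{ZG} M. Zamani and F. Glineur. Exact convergence rate of the last iterate in subgradient methods. Preprint, 2023.
\bibitem{CR} L. Condat and P. Richt\'arik. Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent. arXiv:2611.32428.
\bibitem{LZ} Z. Liu and Z. Zhou. Revisiting the last-iterate convergence of stochastic gradient methods. \emph{ICLR}, 2024.
\bibitem{FHH} I. Fatkhullin, N. He and Y. Hu. Stochastic optimization under hidden convexity. arXiv:2401.00108.
\bibitem{OP} F. Orabona and D. P\'al. Scale-free online learning. \emph{Theoret. Comput. Sci.}, 2018.
\bibitem{FHPF} H. Fang, N. Harvey, V. Portella and M. Friedlander. Online mirror descent and dual averaging: keeping pace in the dynamic case. arXiv:2006.02585.
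\bibitem{DD} D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. \emph{SIAM J. Optim.}, 2019.
\bibitem{NS} Yu. Nesterov and V. Shikhman. Quasi-monotone subgradient methods for nonsmooth convex minimization. \emph{J. Optim. Theory Appl.}, 2015.
\bibitem{Cutkosky} A. Cutkosky. Anytime online-to-batch, optimism and acceleration. \emph{ICML}, 2019.
\bibitem{RS} A. Rakhlin and K. Sridharan. Online learning with predictable sequences. \emph{COLT}, 2013.
\end{thebibliography}

\appendix
\section{A DR-Submodular Function on Which Mirror Ascent Loses All Its Value}\label{app:mirror}
We prove Theorem~\ref{thm:neg}. The iterate will pass near vertices $e_1,\dots,e_m$ of a simplex, in order of decreasing value. A rare noise event moves it from each vertex to the next. While it waits at a vertex, the weights of slightly better vertices become exponentially small. The gradient later favors those vertices, but their weights do not recover before time $T$.

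Fix an integer $m\ge4/\epsilon$. Put $v_j=m+2-j$ for $1\le j\le m$, and $v_{m+1}=0$. Define $\gamma^j\in\R^m$ by
\[
\gamma^j_i=\begin{cases}v_i-v_j,&i<j,\\ v_j,&i\ge j.\end{cases}
\]

\begin{lemma}\label{lem:H}
There are $r\in(0,1)$ and an infinitely differentiable monotone DR-submodular function $H:\R_+^m\to\R_+$, with bounded second partial derivatives and $H(e_1)\ge m$, such that the following holds. For every $j$ and every $p$ in $U_j=\{p\in\Delta_m:\|p-e_j\|_1<r/2\}$,
\[
H(p)\le v_j+1,\qquad \nabla H(p)-\gamma^j\text{ is a multiple of }(1,\dots,1).
\]
\end{lemma}
\begin{proof}
\emph{Approximate gradients.} For $\delta\in(0,1)$, choose a smooth, convex, nonincreasing function $\phi:[0,\infty)\to[0,1]$ that equals $1-(1-\delta)u$ on $[0,1]$ and is constant beyond $1+\delta$. Define
\[
H_\delta(p)=\sum_{k=1}^m(v_k-v_{k+1})\Big(1-\prod_{l\le k}\phi(p_l)\Big)
+\delta\sum_{1\le j<i\le m}v_j\Big(1-e^{-p_i/\delta}\prod_{l\ne i,j}\phi(p_l)\Big).
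\]
Each bracket is one minus a product of convex, nonincreasing, $[0,1]$-valued functions of distinct variables. Hence $H_\delta$ is monotone and DR-submodular. It has bounded second derivatives, and $H_\delta(0)=0$.

As $\delta\to0$ we have $H_\delta(e_j)\to v_j$. The $i$-th partial derivative of the first sum at $e_j$ tends to $v_i-v_j$ if $i<j$, to $v_j$ if $i=j$, and to $0$ if $i>j$. The gradient of the $(j,i)$ term of the second sum tends to $v_je_i$ at $e_j$, and to $0$ at every other vertex. Therefore $\nabla H_\delta(e_j)\to\gamma^j$.

\emph{Exact gradients.} Fix a smooth function $\chi:\R^m\to[0,1]$, supported in the open unit $\ell_1$ ball and equal to $1$ on the ball of radius $1/2$. Given $\alpha\in(0,1)$, choose $\delta$ so that $|H_\delta(e_j)-v_j|<\alpha$ and $\|\nabla H_\delta(e_j)-\gamma^j\|_\infty<\alpha$ for all $j$. Put
\[
\rho_j(p)=H_\delta(e_j)+\ip{\gamma^j}{p-e_j}-H_\delta(p),\qquad
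P(p)=\sum_j\chi\Big(\frac{p-e_j}r\Big)\rho_j(p).
\]
Choose $r<\alpha$ so small that, on $\{p\ge0:\|p-e_j\|_1\le r\}$, the first partial derivatives of $\rho_j$ are at most $\alpha$ in absolute value and its second partial derivatives are at most $\alpha/r$. On this set $|\rho_j|\le\alpha r$ as well. These sets are disjoint. By the product rule, the first and second partial derivatives of $P$ are bounded in absolute value by $C\alpha$ and $C\alpha/r$, where $C$ depends only on $\chi$.

Let $s(p)=\sum_ip_i$. The support of $P$ lies in the slab $|s(p)-1|<r$. Take a smooth concave function $\omega:\R\to\R$ with bounded second derivative, $0\le\omega'\le3$, and $\omega''=-1$ on $[-1,1]$. Set
\[
W(p)=C\alpha\,s(p)+C\alpha r\Big[\omega\Big(\frac{s(p)-1}r\Big)-\omega\Big(-\frac1r\Big)\Big],
\qquad H=H_\delta+P+W .
\]
Every first partial derivative of $W$ is at least $C\alpha$. Every second partial derivative of $W$ is nonpositive, and equals $-C\alpha/r$ on the slab. Hence $P+W$, and therefore $H$, is monotone and DR-submodular. Since $H(0)=0$, the function $H$ is nonnegative.

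The gradient of $W$ is a multiple of $(1,\dots,1)$, and $0\le W\le4C\alpha$ on $\Delta_m$. Where $\|p-e_j\|_1<r/2$, the function $H_\delta+P$ is affine with gradient $\gamma^j$. This proves the gradient claim. It also gives $H\le v_j+(m+2+4C)\alpha$ on $U_j$, and $H(e_1)\ge v_1-\alpha\ge m$. Choose $\alpha\le1/(m+2+4C)$.
\end{proof}

\paragraph{The objective.}
Fix integers $N_0>4m/r$ and $k\ge2m/\epsilon$, and put $B=\log N_0$. Split $n=(N_0+m-1)N$ coordinates into $m$ blocks. The first block has $N_0N$ coordinates and each other block has $N$. Choose the integer $N$ so large that
\begin{equation}\label{largeN}
m\exp\Big(-\frac{\log n}{2kB^2m^3}\Big)\le\frac\epsilon2 .
\end{equation}
Let $p(x)\in\R_+^m$ be the vector of block sums, and set $F(x)=H(p(x))$. Then $F$ is monotone and DR-submodular. It is $L$-smooth in $\ell_1$, where $L$ bounds the absolute second partial derivatives of $H$. On $\K=\Delta_n$ we have $\OPT\ge m$ and $R^2=\log n$. None of these choices involves $T$.

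Our gradient estimates will be constant on each block. The entropy update then multiplies each block sum by $e^{\mu_t\bar g}$, where $\bar g$ is the value of $g_t$ on that block, and renormalizes. The starting point is uniform, so $p_i(x_1)/p_1(x_1)=e^{-B}$ for $i>1$.

\paragraph{The oracle.}
For $1\le j<m$ define the disjoint windows
\[
I_j=\Big\{t:\ \frac jm<\sqrt{t/T}\le\frac jm+\frac1{2m^2}\Big\}.
\]
Put $q=\sigma^2\mu_T^2/(kB^2)$, so that $qT\to\log n/(kB^2)$. For large $T$ we have $q\le1$, $qT\ge\log n/(2kB^2)$ and $|I_j|\ge T/m^3$. Let $Z_1,\dots,Z_T$ be independent, with
\[
Z_t=\begin{cases}0&\text{with probability }1-q,\\ B&\text{with probability }qk/(k+1),\\ -kB&\text{with probability }q/(k+1).\end{cases}
\]
Let $\mathbf 1_j$ be the indicator vector of block $j$. If $t\in I_j$ and $p(x_t)\in U_j$, the oracle returns
\[
g_t=\nabla F(x_t)+\frac{Z_t}{\mu_t}(\mathbf 1_{j+1}-\mathbf 1_j).
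\]
Otherwise it returns $\nabla F(x_t)$. Since $\E Z_t=0$ and $\E Z_t^2=qkB^2\le\sigma^2\mu_t^2$, condition \eqref{oracle} holds for the dual norm $\ell_\infty$.

Let $\mathcal G$ be the event that each $I_j$ contains a time with $Z_t\ne0$, and that the first such time $t_j$ has $Z_{t_j}=B$. By \eqref{largeN},
\[
\Pr(\mathcal G^c)\le me^{-qT/m^3}+\frac m{k+1}\le\epsilon .
\]
We work on $\mathcal G$ from now on.

\paragraph{The accumulated drift is never positive.}
Set $t_0=0$ and $t_m=T$. Call $\{t:t_{j-1}<t\le t_j\}$ \emph{stage $j$}, and let $j(t)$ be the stage of $t$. Let $f_j=M_1^{-1}\sum_{t:\,j(t)=j}\mu_t$. As $T\to\infty$, we have $M_1^{-1}\sum_{u\le t}\mu_u-\sqrt{t/T}\to0$ uniformly in $t\le T$. Hence, for large $T$, $|f_j-1/m|\le1/m^2$ for all $j$.

For $i<m$ and $t_i<t\le T+1$, define
\[
\Lambda_i(t)=\sum_{t_i<u<t}\mu_u\,(v_i-2v_{j(u)}).
\]
We claim that $\Lambda_i(t)\le0$. For $i<j\le m$ we have $|v_i-2v_j|\le m$ and
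\[
\sum_{l=i+1}^j(v_i-2v_l)=(j-i)(1-v_j)\le-(j-i).
\]
Therefore
\[
\frac{\Lambda_i(t_j+1)}{M_1}=\sum_{l=i+1}^jf_l(v_i-2v_l)\le-\frac{j-i}m+(j-i)\frac m{m^2}=0 .
\]
Also $\Lambda_i(t_i+1)=0$, and $\Lambda_i$ is monotone between $t_{j-1}+1$ and $t_j+1$. This proves the claim.

\paragraph{The trajectory.}
We show by induction on $t$ that, for $t$ in stage $j$, the vector $p(x_t)$ is proportional to $(e^{\vartheta_1},\dots,e^{\vartheta_m})$, where
\begin{equation}\label{invariant}
\vartheta_i=-B+\Lambda_i(t)\quad(i<j),\qquad \vartheta_j=0,\qquad \vartheta_i=-B\quad(i>j).
\end{equation}
This holds at $t=1$. Suppose it holds at time $t$. By the claim, $\vartheta_i\le-B$ for all $i\ne j$. Hence $\|p(x_t)-e_j\|_1\le2m/N_0<r/2$, so $p(x_t)\in U_j$.

Adding a common constant to all exponents has no effect. By Lemma~\ref{lem:H}, the true gradient therefore changes $\vartheta_i$ by $\mu_t(\gamma^j_i-v_j)$. This equals $\mu_t(v_i-2v_j)$ for $i<j$, and $0$ for $i\ge j$. Since the sets $U_l$ are disjoint, noise can be added only if $t\in I_j$. Within stage $j$, it is thus nonzero only at $t=t_j$ with $j<m$. At that time it raises $\vartheta_{j+1}$ from $-B$ to $0$ and lowers $\vartheta_j$ from $0$ to $-B$. In each case \eqref{invariant} holds at time $t+1$.

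Finally, a time $t$ in stage $j$ satisfies $j\ge m\sqrt{t/T}-1$. Since $p(x_t)\in U_j$ and $\OPT\ge m\ge4/\epsilon$,
\[
F(x_t)\le m+3-j\le m\big(1-\sqrt{t/T}\big)+4\le\big(1-\sqrt{t/T}+\epsilon\big)\OPT .
\]
This proves Theorem~\ref{thm:neg}. \qed

\section{A Coverage Function on Which the Last Iterate of Gradient Ascent Is Slow}\label{app:sga}
We prove Theorem~\ref{thm:sga}(ii). During the final steps, the noise moves many small blocks from a good vertex to a worse one. One further coordinate could repair the loss, but it moves too slowly.

Put $E=\frac12\min\{\mathcal E,LR^2\}$. Let $s$ be the largest index in $\{1,\dots,T\}$ with $L\sigma^2Q_s\ge E$, and let $s=0$ if there is none. By the definition of $\mathcal E$,
\begin{equation}\label{short}
M_{s+1}\le R^2/E .
\end{equation}

\paragraph{The objective.}
On $[0,1]^4$ consider the multilinear extension of a weighted coverage function,
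\[
h(a,b,c,z)=4\big[1-(1-a)(1-b)(1-z)\big]+3\big[1-(1-a)(1-z)\big]+3c .
\]
It is monotone and DR-submodular. Its maximum is $10$, attained at $(0,0,1,1)$. The absolute row sums of its Hessian are at most $11$. We need the following values.
\[
\begin{array}{c|c|c|c}
(a,b,c)&h&(\partial_ah,\partial_bh,\partial_ch)&\partial_zh\\\hline
e_1&7&(7(1-z),\,0,\,3)&0\\
e_2&4+3z&(3(1-z),\,4(1-z),\,3)&3
\end{array}
\]

Set $\ell^2=E/(400L)$ and $\delta=L\ell^2/11=E/4400$. Suppose first that $s\ge1$. For $s\le i\le T$ let
\[
\nu_i=\min\{\mu_i,1/L\},\qquad \ell_i=\ell\,\nu_i/\sqrt{Q_s}.
\]
Then $\sum_i\ell_i^2=\ell^2\le R^2/800$ and $\ell_i\le\sigma\nu_i/20$. For $u_i\in[0,\ell_i]^3$ and $y\in[0,R]$, define
\[
F(u,y)=\frac L{11}\sum_{i=s}^T\ell_i^2\,h(u_i/\ell_i,\,y/R),\qquad
\K=\prod_{i=s}^T\ell_i\Delta_3\times[0,R].
\]
The squared diameter of $\K$ is $2\ell^2+R^2\le2R^2$, and $\OPT=10\delta$. In a direction $d=((d_i)_i,d_y)$, the Hessian form of $F$ has absolute value at most
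\[
L\sum_i\ell_i^2\Big(\frac{\|d_i\|_2^2}{\ell_i^2}+\frac{d_y^2}{R^2}\Big)\le L\|d\|_2^2 .
\]
Thus $F$ is $L$-smooth.

\paragraph{The oracle.}
Start with $u_i=\ell_ie_1$ for all $i$, and $y=0$. Before time $s$ the oracle is exact. At time $i\ge s$ it adds the vector
\[
\zeta_i\,\frac{3\ell_i}{2\nu_i}\,(-1,1,0)
\]
to block $i$ of the gradient. The $\zeta_i$ are independent, equal to $1$ with probability $9/10$ and to $-9$ otherwise. This noise has mean zero and norm at most $27\sqrt2\,\sigma/40<\sigma$.

\paragraph{The trajectory.}
We show by induction that each $u_i$ always equals $\ell_ie_1$ or $\ell_ie_2$, and that $y/R\le1/100$. The projection acts separately on each factor of $\K$. A vector $w$ projects to the vertex $\ell_ie_k$ of $\ell_i\Delta_3$ exactly when $w_k$ exceeds both other coordinates by at least $\ell_i$. By the table, a block that receives no noise stays at its vertex.

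At time $i$, block $i$ is still at $\ell_ie_1$. If $\zeta_i=-9$, it stays there. If $\zeta_i=1$, put $\varrho=\mu_i/\nu_i=\max\{1,L\mu_i\}$. Before projection the block equals
\[
\ell_i\Big(1-\tfrac32\varrho+\tfrac7{11}L\mu_i(1-y/R),\ \ \tfrac32\varrho,\ \ \tfrac3{11}L\mu_i\Big).
\]
Its second coordinate exceeds the others by at least $\ell_i$, so the block moves to $\ell_ie_2$.

The derivative $\partial_yF$ is zero at times $t\le s$, and at most $3\delta/R$ afterwards. By \eqref{short}, $y/R\le3\delta M_{s+1}/R^2\le3/4400$ throughout. This completes the induction.

Each block ends at $\ell_ie_2$ with probability $9/10$. Hence
\[
\E F(x_{T+1})\le\big(0.9\cdot4.03+0.1\cdot7\big)\delta\le4.5\,\delta=\frac\OPT2-\frac{\min\{\mathcal E,LR^2\}}{17600}.
\]
If $s=0$, use a single block of scale $\ell$, start at $(\ell e_2,0)$, and add no noise. Then \eqref{short} again keeps $y/R\le3/4400$, and $F(x_{T+1})\le4.03\,\delta$. This proves Theorem~\ref{thm:sga}(ii). \qed

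\end{document}
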